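# A Short Convergence Proof for Proximal Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Random Reshuffling (ProxRR) minimizes an average of $n$ smooth convex losses plus a convex regularizer, using one proximal step per pass over the data. Mishchenko, Khaled and Richtárik (2021) showed that it converges linearly to a neighborhood of the solution if either the losses or the regularizer are strongly convex. We give one short proof of both results, with the same assumptions, stepsize range and constants. The main observation is that the error after a gradient step can be read off from the vertex of a quadratic that is nonnegative by definition. The proof has no auxiliary lemmas and uses no three-point identity, co-coercivity, subdifferential calculus or geometric series. It also lets the two kinds of strong convexity act together, and it extends in a few lines to decreasing stepsizes and to federated learning.

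## 1 Introduction

Many learning tasks ask for a model that fits a finite data set and is kept simple by a penalty or a constraint. They lead to the problem

$$
\min_{x\in\mathbb R^d}\ \big[P(x):=f(x)+\psi(x)\big],\qquad f:=\frac1n\sum_{i=1}^n f_i, \tag{1}
$$

with $n\ge2$ differentiable losses $f_i:\mathbb R^d\to\mathbb R$ and a regularizer $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The following assumption is in force everywhere below. Its terms are defined in Section A.

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is proper, closed and $\nu$-strongly convex. Here $\mu,\nu\ge0$ and $\mu+\nu>0$.

Either modulus may be zero, which means plain convexity. If the losses have different smoothness constants, $L$ is the largest. Problem (1) has a unique solution, denoted by $x_*$.

**Random reshuffling.** Random Reshuffling (RR) takes a gradient step on each loss in turn, in an order drawn afresh for every epoch. Shuffle-Once (SO) keeps the first order throughout. The individual steps are biased, so the usual analysis of stochastic gradient descent does not apply. Mishchenko et al. (2020) dealt with this by comparing the iterates with a moving sequence of limit points. They expand the squared distance to these points, rewrite the cross term by the three-point identity of Chen and Teboulle (1993), and absorb the quadratic term by co-coercivity. Their sequence is also the starting point of the recent large-stepsize analyses of Liu (2026) and of Liu, Guo and Han (2026).

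**Proximal reshuffling.** Mishchenko et al. (2021), abbreviated MKR below, carried this analysis over to problem (1). Liu and Zhou (2024) later bounded the objective value at the last iterate. Li (2026) treated nonconvex losses whose average has a Hölder continuous Hessian. These works pursue different guarantees by longer arguments, and the survey of Emmanouilidis (2026) records MKR's two bounds in their original form. The simplest earlier proof of those bounds that we know is MKR's own, so we compare with it.

## 2 Contributions

We study Algorithm 1, where $\operatorname{prox}_{c\psi}(y)$ is the minimizer of $c\psi(z)+\frac12\|z-y\|^2$ over $z$.

> **Algorithm 1** (ProxRR and ProxSO, from MKR). Input: $x_0\in\mathbb R^d$ and stepsizes $\gamma_t>0$. For $t=0,\dots,T-1$:
>
> 1. Take a uniformly random permutation $\pi=(\pi_0,\dots,\pi_{n-1})$ of $\{1,\dots,n\}$. ProxRR draws a new one, and ProxSO reuses that of epoch $0$.
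> 2. Set $x_t^0=x_t$ and $x_t^{i+1}=x_t^i-\gamma_t\nabla f_{\pi_i}(x_t^i)$ for $i=0,\dots,n-1$.
> 3. Set $x_{t+1}=\operatorname{prox}_{\gamma_tn\psi}(x_t^n)$.

**A proof from the definitions.** MKR's main result consists of two bounds, their Theorem 2 for $\mu>0$ and their Theorem 4 for $\nu>0$. Both are special cases of our Theorem 2, which is proved in full in Section C. The table shows what changes.

| Part | MKR | This paper |
|---|---|---|
| Gradient step | Expansion of the square, three-point identity, co-coercivity, removal of a leftover term | Evaluate one nonnegative quadratic at one point |
| Proximal step | Fixed-point lemma, and a contraction lemma based on monotonicity of $\partial\psi$ | Move two minimizers toward each other |
| Recursion | A separate proof for each bound, each ending in geometric sums | One contraction toward the final constant |

**Further consequences.** The same argument gives an $O(1/T^2)$ rate with decreasing stepsizes (Section 5). It also gives MKR's federated bounds without their product-space reformulation (Section 6).

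**What is borrowed.** The limit points, the shuffling radius, and the plan of tracking the distance to the limit points are due to Mishchenko et al. (2020, 2021). The intermediate inequalities (7) and (8) occur in their proof as well. Our contribution is the shorter route to these inequalities and from them to the theorem.

Minimizing a quadratic upper model is a classical device. It underlies the textbook proof of co-coercivity (Nesterov, 2018, Theorem 2.1.5) and the proximal gradient inequality of Beck and Teboulle (2009). Liu, Guo and Han (2026) also view RR through the nonnegative functions $D_{f_i}(\cdot,x_*)$. Our treatment of the proximal step is the usual perturbation argument for optimality conditions, applied to two problems at once.

## 3 Preliminaries

Write $D_h(z,x):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$ for the Bregman divergence of a differentiable function $h$. For a stepsize $\gamma$ and a permutation $\pi$, the *limit points* are

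$$
x_*^0:=x_*,\qquad x_*^{i+1}:=x_*^i-\gamma\nabla f_{\pi_i}(x_*),\qquad i=0,\dots,n-1. \tag{2}
$$

Each loss appears once, so $x_*^n=x_*-\gamma n\nabla f(x_*)$ for every $\pi$.

**Definition 1** (Shuffling radius, from MKR). With $\pi$ uniformly random, let

$$
\sigma_{\rm rad}^2:=\max_{0\le i<n}\ \frac1{\gamma^2}\,\mathbb E\big[D_{f_{\pi_i}}(x_*^i,x_*)\big].
$$

When the stepsize varies, the maximum also runs over all stepsizes used.

The term $i=0$ vanishes, so including it does not change MKR's quantity. The next known estimate expresses the radius through the problem data. Theorem 2 does not depend on it, and we include its standard proof in Section B for completeness.

**Theorem 1** (MKR, Theorem 1). Let $\sigma_*^2:=\frac1n\sum_i\|\nabla f_i(x_*)-\nabla f(x_*)\|^2$. For all stepsizes,

$$
\sigma_{\rm rad}^2\le\frac L2\Big(n^2\|\nabla f(x_*)\|^2+\frac n2\sigma_*^2\Big).
$$

## 4 Theory for strongly convex losses or regularizer

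We now state the main result, which covers ProxRR and ProxSO alike.

**Theorem 2.** Let Assumption 1 hold, and run Algorithm 1 with a constant stepsize $0<\gamma\le1/L$. Then, for every $T\ge1$,

$$
\mathbb E\|x_T-x_*\|^2\le\left(\frac{(1-\gamma\mu)^n}{1+2\gamma\nu n}\right)^{T}\|x_0-x_*\|^2+\frac{2\gamma^2\sigma_{\rm rad}^2}{\mu+2\nu}. \tag{3}
$$

**Strongly convex losses.** For $\nu=0$, this is exactly Theorem 2 of MKR:

$$
\mathbb E\|x_T-x_*\|^2\le(1-\gamma\mu)^{nT}\|x_0-x_*\|^2+\frac{2\gamma^2\sigma_{\rm rad}^2}{\mu}.
$$

**Strongly convex regularizer.** For $\mu=0$, it is exactly their Theorem 4:

$$
\mathbb E\|x_T-x_*\|^2\le(1+2\gamma\nu n)^{-T}\|x_0-x_*\|^2+\frac{\gamma^2\sigma_{\rm rad}^2}{\nu}.
$$

Their iteration complexities therefore carry over unchanged. When both moduli are positive, (3) improves on each of the two bounds.

**Comparison with the original proof.** The main saving is in the gradient step. For a step on a loss $h$ from a point $x$, the original proof computes its way to the remainder

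$$
2\gamma D_h(x,x_*)-\gamma^2\|\nabla h(x)-\nabla h(x_*)\|^2,
$$

and then needs co-coercivity to show that it is nonnegative. This remainder is the minimum value of the quadratic $Q$ in Section C. Since $Q$ is defined as a sum of two nonnegative terms, we know the sign of its minimum without ever computing it.

## 5 Extensions

**Decreasing stepsizes.** The proof of Theorem 2 shows that the excess of the error over a fixed level contracts. That level may also be lowered from epoch to epoch, provided it falls slowly enough. As in Stich (2019) and MKR, we keep the stepsize constant for the first half of the run.

**Theorem 3.** Let Assumption 1 hold with $\nu>0$, and put $\kappa:=L/\nu$. Fix $T\ge1$ and define the stepsizes by

$$
\frac1{\gamma_t}=L+\nu n+\frac{\nu n}4\max\Big\{t-\frac T2,\,0\Big\}. \tag{4}
$$

Then Algorithm 1 satisfies

$$
\mathbb E\|x_T-x_*\|^2\le\exp\Big(-\frac{nT}{\kappa+2n}\Big)\|x_0-x_*\|^2+\frac{128\,\sigma_{\rm rad}^2}{\nu^3n^2T^2}.
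$$

This is the rate of Theorem 5 of MKR, obtained with a different schedule.

## 6 Federated learning

Suppose that each of $M$ devices holds $n$ losses $f_{m1},\dots,f_{mn}$. Put $F_m:=\sum_jf_{mj}$ and $f:=\frac1{Mn}\sum_mF_m$, and let $x_*$ minimize $f+\psi$.

In MKR's methods FedRR and FedSO, every device $m$ starts from $x_t$ and runs lines 1 and 2 of Algorithm 1 on its own losses, reaching a point $x_{t,m}^n$. The server then sets

$$
x_{t+1}=\operatorname{prox}_{\gamma n\psi}\Big(\frac1M\sum_{m=1}^Mx_{t,m}^n\Big).
$$

Define the local variances $\sigma_{m,*}^2:=\frac1n\sum_j\|\nabla f_{mj}(x_*)-\frac1n\nabla F_m(x_*)\|^2$.

**Theorem 4.** Suppose that the losses $f_{mj}$ and the regularizer $\psi$ satisfy Assumption 1, and let $0<\gamma\le1/L$. Then FedRR and FedSO satisfy (3) with $\sigma_{\rm rad}^2$ replaced by

$$
S:=\frac L{2M}\sum_{m=1}^M\Big(\|\nabla F_m(x_*)\|^2+\frac n2\sigma_{m,*}^2\Big).
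$$

**Heterogeneous and homogeneous data.** The case $\mu=0$ implies Theorem 7 of MKR. The case $\psi=0$ with all $\nabla F_m(x_*)=0$ implies their Theorem 8.

## References

- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.
- G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.
- K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798, 2026.
- J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.
- H. Liu, T. Guo and C. Han. A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: Relaxed stepsize conditions and beyond. arXiv:2610.29166, 2026.
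- Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
- Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. *ICML*, 2024. arXiv:2403.07723.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020. arXiv:2006.05988.
- K. Mishchenko, A. Khaled and P. Richtárik. Proximal and federated random reshuffling. arXiv:2102.06704, 2021. Theorem numbers refer to the February 2021 version.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

# Supplementary Material

## A Basic notions

A differentiable function $h$ is $\mu$-strongly convex and $L$-smooth if

$$
\mu\|z-x\|^2\le2D_h(z,x)\le L\|z-x\|^2\qquad\text{for all }x,z. \tag{5}
$$

In particular $\mu\le L$, so $0\le1-\gamma\mu\le1$ whenever $0<\gamma\le1/L$.

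An extended-valued function $\psi$ is proper and closed if its epigraph is nonempty and closed. It is $\nu$-strongly convex if $\psi-\frac\nu2\|\cdot\|^2$ is convex, that is, if for all $x,y$ and $s\in(0,1)$,

$$
\psi\big((1-s)x+sy\big)\le(1-s)\psi(x)+s\psi(y)-\tfrac\nu2s(1-s)\|x-y\|^2. \tag{6}
$$

## B Proof of Theorem 1

Let $X_j:=\nabla f_{\pi_j}(x_*)-\nabla f(x_*)$, so that $\mathbb EX_j=0$. By symmetry,

$$
\mathbb E\Big\|\sum_{j<i}X_j\Big\|^2=i\sigma_*^2+i(i-1)c,\qquad c:=\mathbb E\langle X_0,X_1\rangle.
$$

The sum vanishes for $i=n$, which forces $c=-\sigma_*^2/(n-1)$. The expectation thus equals $\frac{i(n-i)}{n-1}\sigma_*^2\le\frac n2\sigma_*^2$. By (5) and (2),

$$
\frac1{\gamma^2}\mathbb E\big[D_{f_{\pi_i}}(x_*^i,x_*)\big]\le\frac L2\,\mathbb E\Big\|i\nabla f(x_*)+\sum_{j<i}X_j\Big\|^2\le\frac L2\Big(n^2\|\nabla f(x_*)\|^2+\frac n2\sigma_*^2\Big).\qquad\blacksquare
$$

## C Main convergence proof (Theorem 2)

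Fix an epoch $t$, form the limit points (2) with its permutation, and let $e^i:=x_t^i-x_*^i$.

**Step 1: a gradient step.** Let $h:=f_{\pi_i}$ and

$$
Q(z):=\Big[\|z-x_t^i\|^2-2\gamma D_h(z,x_t^i)\Big]+2\gamma D_h(z,x_*).
$$

Both summands are nonnegative, by (5) and $\gamma L\le1$. The two occurrences of $h(z)$ cancel, so $Q$ is a quadratic of the form $Q(z)=\|z-v\|^2+Q(v)$, with vertex

$$
v=x_t^i-\gamma\nabla h(x_t^i)+\gamma\nabla h(x_*)=x_*^i+e^{i+1}.
$$

Evaluate $Q$ at $x_*^i$. Using $Q(v)\ge0$ on the left and (5) on the right, we get

$$
\|e^{i+1}\|^2\le Q(x_*^i)\le(1-\gamma\mu)\|e^i\|^2+2\gamma D_{f_{\pi_i}}(x_*^i,x_*). \tag{7}
$$

**Step 2: the proximal step.** The point $x_*$ minimizes $\gamma n\psi+\gamma nf$, and $x_{t+1}$ minimizes $\gamma n\psi+\frac12\|\cdot-x_t^n\|^2$. Let $w:=x_{t+1}-x_*$ and $s\in(0,1)$, and move these points to $x_*+sw$ and $x_{t+1}-sw$. Neither objective decreases, while by (6) the sum of the two values of $\psi$ drops by at least $\nu s(1-s)\|w\|^2$. Hence

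$$
\gamma n\nu\,s(1-s)\|w\|^2\le\gamma n\big[f(x_*+sw)-f(x_*)\big]+s\langle x_t^n-x_{t+1},w\rangle+\tfrac{s^2}2\|w\|^2.
$$

Divide by $s$ and let $s\to0$. Since $\gamma n\nabla f(x_*)=x_*-x_*^n$, we obtain $\gamma n\nu\|w\|^2\le\langle e^n-w,w\rangle\le\frac12\|e^n\|^2-\frac12\|w\|^2$. That is,

$$
(1+2\gamma\nu n)\|x_{t+1}-x_*\|^2\le\|e^n\|^2. \tag{8}
$$

**Step 3: the recursion.** Let $r_t:=\mathbb E\|x_t-x_*\|^2$ and $B:=2\gamma^2\sigma_{\rm rad}^2/(\mu+2\nu)$. For both ProxRR and ProxSO, the permutation of epoch $t$ is uniformly distributed. The last term of (7) therefore has expectation at most $2\gamma^3\sigma_{\rm rad}^2=\gamma\mu B+2\gamma\nu B$, and

$$
\mathbb E\|e^{i+1}\|^2-B\le(1-\gamma\mu)\big(\mathbb E\|e^i\|^2-B\big)+2\gamma\nu B.
$$

Apply this $n$ times, using $0\le1-\gamma\mu\le1$ and $e^0=x_t-x_*$. Together with (8), this gives

$$
(1+2\gamma\nu n)(r_{t+1}-B)\le\mathbb E\|e^n\|^2-B-2\gamma\nu nB\le(1-\gamma\mu)^n(r_t-B).
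$$

With $\rho:=(1-\gamma\mu)^n/(1+2\gamma\nu n)$, it follows that $r_T-B\le\rho^T(r_0-B)\le\rho^Tr_0$, which is (3). $\blacksquare$

## D Proof for decreasing stepsizes (Theorem 3)

Use (4) to define $\gamma_{-1}$ as well. Let $a_t:=\gamma_t\nu n\le1$ and $B_t:=2\gamma_t^2\sigma_{\rm rad}^2/\nu$. Since $\gamma_t\le1/L$, inequalities (7) and (8) hold in every epoch and give

$$
(1+2a_t)r_{t+1}\le r_t+2n\gamma_t^3\sigma_{\rm rad}^2=r_t+a_tB_t.
$$

By (4), $\gamma_t/\gamma_{t-1}\ge1-a_t/4$. Moreover, $(1+a_t)(1-a_t/4)^2\ge(1+a_t)(1-a_t/2)\ge1$, so $B_{t-1}\le(1+a_t)B_t$. Therefore

$$
(1+2a_t)(r_{t+1}-B_t)\le r_t-(1+a_t)B_t\le r_t-B_{t-1},
$$

and by induction

$$
r_T\le r_0\prod_{t=0}^{T-1}(1+2a_t)^{-1}+B_{T-1}.
$$

At least $T/2$ of the epochs satisfy $t\le T/2$. For these, $a_t=n/(\kappa+n)$ and

$$
\log(1+2a_t)\ge\frac{2a_t}{1+a_t}=\frac{2n}{\kappa+2n}.
$$

The product is thus at most $\exp(-nT/(\kappa+2n))$. Finally, (4) gives $1/\gamma_{T-1}\ge\nu nT/8$, so $B_{T-1}\le128\sigma_{\rm rad}^2/(\nu^3n^2T^2)$. $\blacksquare$

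## E Proof for federated learning (Theorem 4)

Define limit points $x_{*,m}^i$ by (2), using the losses and the permutation of device $m$. Let $e_m^i:=x_{t,m}^i-x_{*,m}^i$ and $E_i:=\frac1M\sum_m\mathbb E\|e_m^i\|^2$, so that $E_0=r_t$.

Neither Step 1 nor Section B uses the optimality of $x_*$. Applying both on each device and averaging, we obtain

$$
E_{i+1}\le(1-\gamma\mu)E_i+2\gamma^3S.
$$

Step 2 is valid for any input to the proximal operator, and $\frac1M\sum_mx_{*,m}^n=x_*-\gamma n\nabla f(x_*)$. By Step 2 and the convexity of the squared norm,

$$
(1+2\gamma\nu n)r_{t+1}\le\mathbb E\Big\|\frac1M\sum_{m=1}^Me_m^n\Big\|^2\le E_n.
$$

Step 3 now applies with $E_i$ in place of $\mathbb E\|e^i\|^2$ and $S$ in place of $\sigma_{\rm rad}^2$. $\blacksquare$
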